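\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Wt}{\widetilde{W}}
\newcommand{\PF}{P_{\widehat F}}
\newcommand{\MF}{M_{\widehat F}}
\newcommand{\proofend}{\hfill$\Box$}
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Assumption}{Assumption}
\renewcommand{\theAssumption}{\Alph{Assumption}}

\title{\bf A short proof of the prediction bound for factor-augmented
sparse MIDAS regressions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
This article gives a short proof of the prediction bound of Beyhum and Striaukas
for the sparse-group LASSO augmented with principal components, under
$\tau$-mixing and polynomial tails. The proof never compares the estimated
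factors with the true ones. Principal components are linear combinations of the
regressors, so projecting them out amounts to a small shift of the coefficient
vector. The restricted eigenvalue condition then follows from one entrywise bound
on the Gram matrix, which we derive from Bernstein's inequality for independent
variables. The resulting theorem has weaker assumptions and a smaller bound than
the original.
\end{abstract}

\noindent{\it Keywords:} principal components, sparse-group LASSO, restricted
eigenvalues, $\tau$-mixing

\section{Introduction}

Macroeconomic nowcasts draw on many series sampled at different frequencies. A few
of these series may matter individually, while the rest matter through their
comovement. \citet{BS}, henceforth BS, capture both effects by adding principal
components to a sparse-group LASSO regression on MIDAS (Mixed Data Sampling)
variables. Their main result, Theorem 3.1, bounds the prediction error of this
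estimator for dependent, heavy-tailed data.

The difficulty is to show that the design still satisfies a restricted eigenvalue
condition after the estimated factors have been projected out. BS do so by
developing a theory of factor estimation under $\tau$-mixing. They introduce a
rotation matrix, expand the estimation error of the factors, and bound its product
with the regressors. This takes a lemma on factor estimation and five auxiliary
lemmas, one of which has seventeen parts. It also relies on a Fuk--Nagaev
inequality and a covariance inequality for $\tau$-mixing processes.

In this paper, we show that the theorem needs no theory of factor estimation. Let
$W$ be the design and $X$ the block of $p_x$ columns from which the components are
extracted. The projection of $Wv$ on the components equals $Wg$ for a vector $g$
supported on that block. Because the leading singular values of $X$ are large,
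$\|g\|_2$ is at most of order $\|v\|_1/\sqrt{p_x}$, and hence $\|g\|_1$ is at most
of order $\|v\|_1$. The projected design evaluated at $v$ is the original design
evaluated at $v-g$, and these two bounds are all that the usual argument for the
original design requires.

The proof therefore has one probabilistic step, an entrywise bound on
$W^\top W/T$, which we prove in full. The only concentration result that we import
is the classical Bernstein inequality. Along the way, the constant $288$ of BS
becomes $18$, one term of their bound disappears, and several of their assumptions
turn out to be unnecessary for the theorem.

\bigskip
\noindent\textbf{Literature review.} \citet{BBGS} obtain a similar bound for panel
data by a short deterministic argument, but they assume the restricted eigenvalue
condition for the projected design. For independent observations, \citet{KS} and
\citet{CBM} prove conditions of this type with the help of estimation results for
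principal components. These two papers are also the closest to our main idea.
\citet{KS} point out that principal components are combinations of the regressors
with many small coefficients, and \citet{CBM} show that strong factors perturb the
population regression vector by a vector of small $\ell_2$-norm. We apply this
point of view to the sample projection, where it replaces the consistency of the
components.

The other techniques are standard. The cone argument is that of \citet{BRT}, in the
sparse-group form used by \citet{BGS} and BS. The polarization step comes from
\citet{KLT}, and the use of entrywise bounds to transfer restricted eigenvalues
from \citet{GB}. Our concentration argument combines truncation with the blocking
method of \citet{DP}, with a Lindeberg replacement in place of their coupling.

\bigskip
\noindent\textbf{Notation.} We write $[N]=\{1,\dots,N\}$. For a matrix $H$,
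$\sigma_r(H)$ is the $r$-th largest singular value and $\|H\|_\infty$ the largest
absolute entry. The vector $v_G$ is obtained from $v$ by setting the entries outside
$G$ to zero. Maxima and minima are denoted by $\vee$ and $\wedge$. The letter $C$
stands for a constant that may change between lines and does not depend on $T$.

\section{Factor-augmented sparse MIDAS regression}

After MIDAS weighting, the model of BS for a sample of size $T$ is
$$Y=m+\Ec,\qquad m=W\delta+F\gamma+A.$$
Here $W$ is the $T\times p$ design with rows $w_t^\top$, $F$ is the $T\times R$
matrix of latent factors, $A$ is an approximation error and $\Ec$ is the noise. The
vector $w_t$ has a subvector $x_t\in\R^{p_x}$, for which BS posit a factor model
$x_t=Bf_t+u_t$. Let $X$ be the corresponding $T\times p_x$ submatrix of $W$. The
form of the MIDAS weights plays no role below.

The columns of $\widehat F/\sqrt T$ are orthonormal eigenvectors of $XX^\top$ for its
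$R$ largest eigenvalues. Put $\PF=\widehat F\widehat F^\top/T$, $\MF=I_T-\PF$ and
$\Wt=\MF W$. Given a partition $\mathcal G$ of $[p]$ and $\mu\in[0,1]$, the penalty
and its dual norm are
$$\Omega(d)=\mu\|d\|_1+(1-\mu)\sum_{G\in\mathcal G}\|d_G\|_2,\qquad
\Omega^*(v)=\sup_{\Omega(d)\le1}v^\top d.$$
The estimator is\footnote{This is the scaling with which BS prove their theorem and
to which their condition on $\lambda$ refers. The display in their Section 2 omits
the factors $1/T$ and $2$, which amounts to a rescaling of $\lambda$.}
\begin{equation}\label{est}
(\widehat\delta,\widehat\gamma)\in
\mathop{\arg\min}_{d\in\R^p,\ c\in\R^R}\
\frac1T\|Y-Wd-\widehat Fc\|_2^2+2\lambda\Omega(d).
\end{equation}
Let $\mathcal S_0=\{j:\delta_j\neq0\}$ and
$\mathcal G_0=\{G\in\mathcal G:\delta_G\ne0\}$, and define
$$\sqrt{s_\mu}=\mu\sqrt{|\mathcal S_0|}+(1-\mu)\sqrt{|\mathcal G_0|},\qquad
G^*=\max_{G\in\mathcal G}|G|,\qquad k=G^*s_\mu.$$
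Following the convention of BS, we replace $s_\mu$ by $1$ when $\delta=0$, so that
$k\ge1$.

\section{Theory}

Limits are taken as $T\to\infty$. The dimensions, the groups, the parameters and the
law of the data may depend on $T$, but the constants in the assumptions may not.
After each assumption, we check that it follows from Assumptions 1--4 of BS. Let
$\Gamma=\E[w_tw_t^\top]$.

\begin{Assumption}\label{as.eig}
There are $c_0,\nu>0$ such that $\sigma_R(\E[x_tx_t^\top])\ge2c_0p_x$ and
$\sigma_p(\Gamma)\ge\nu$.
\end{Assumption}

Assumptions 1(i) and 2(i) of BS give $\E[x_tx_t^\top]=BB^\top+\E[u_tu_t^\top]$. The
first inequality therefore follows from their Assumption 1(ii), which bounds the
eigenvalues of $B^\top B/p_x$ from below. Their Assumption 4(ii) is
$\sigma_p(\Sigma)\ge\nu$ for the positive semidefinite matrix
$\Sigma=\Gamma-\E[w_tf_t^\top]\E[w_tf_t^\top]^\top$, which gives the second.

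\begin{Assumption}\label{as.mom}
There are $q>2$ and $C_1>0$ such that
$\max_{j\in[p]}\E[|w_{t,j}|^{2q}]\le C_1^{2q}$.
\end{Assumption}

Assumption 2(ii) of BS imposes this bound on $v^\top w_t$ for every unit vector $v$.
Taken literally, that requirement conflicts with strong factors, since $\Gamma$ has
an eigenvalue of order $p_x\to\infty$. We use only the coordinatewise bound, which
raises no such conflict.

For a random vector $\xi$ with conditional law $\P_{\xi|\mathcal M}$ given a
$\sigma$-algebra $\mathcal M$, let
$$\tau(\mathcal M,\xi)=\E\left[\sup_\varphi
\left|\int\varphi\,d\P_{\xi|\mathcal M}-\E[\varphi(\xi)]\right|\right],$$
where $\varphi$ ranges over the functions that are $1$-Lipschitz for the
$\ell_1$-norm. The coefficient $\tau_s$ of a process $\{\xi_t\}_t$ is the smallest
number such that
\begin{equation}\label{tau}
\tau\bigl(\sigma(\xi_t,\xi_{t-1},\dots),(\xi_{t_1},\dots,\xi_{t_l})\bigr)\le l\tau_s
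\quad\text{whenever } t+s\le t_1<\dots<t_l.
\end{equation}

\begin{Assumption}\label{as.mix}
The process $\{w_t\}_t$ is stationary. There are $C_2>0$ and $a>(q-1)/(q-2)$ such
that, for all $i,j\in[p]$ and $s\ge1$, the coefficients of
$\{(w_{t,i},w_{t,j})\}_t$ satisfy $\tau_s\le C_2s^{-a}$.
\end{Assumption}

Assumption 3 of BS requires this decay of a vector containing all of $w_t$. Dropping
coordinates does not increase $\tau_s$, and repeating a coordinate (the case $i=j$)
at most doubles it.

\begin{Assumption}\label{as.rate}
With $\kappa=\frac{(a+1)q-1}{a+q-1}$,
$$k\left[\left(\frac{p^2}{T^{\kappa-1}}\right)^{1/\kappa}
+\sqrt{\frac{\log(2p)}{T}}+\frac1{\sqrt{p_x}}\right]=o(1).$$
\end{Assumption}

This is the last condition in Assumption 4(i) of BS. Thus their assumptions imply
ours. Ours involve only the observed regressors, and make no use of their
Assumptions 1(iii) and 2(iii), of their bound on $\gamma$, or of their conditions on
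the noise.

The following deterministic lemma is the heart of the paper. Let
$$\eta=\left\|\frac1TW^\top W-\Gamma\right\|_\infty,\qquad
K=\sqrt{1+\frac{C_1^2}{c_0}},\qquad
\rho=\frac{\nu K^2}{p_x}+(1+K)^2\eta.$$

\begin{Lemma}\label{lm.re}
Let Assumptions \ref{as.eig} and \ref{as.mom} hold. If $\eta\le c_0$, then
$$\frac1T\|\Wt v\|_2^2\ge\frac\nu2\|v\|_2^2-\rho\|v\|_1^2
\qquad\text{for all }v\in\R^p.$$
\end{Lemma}

Lemma \ref{lm.gram} in the Appendix shows that $k\eta=o_P(1)$, and hence
$k\rho=o_P(1)$. This gives the restricted eigenvalue condition and leads to the
prediction bound.

\begin{Theorem}\label{th}
Let Assumptions \ref{as.eig}--\ref{as.rate} hold. With probability going to $1$, for
every $\lambda\ge2\Omega^*(\Wt^\top\Ec/T)$ and every solution of \eqref{est},
\begin{align*}
&\frac1{\sqrt T}\|W\widehat\delta+\widehat F\widehat\gamma-W\delta-F\gamma\|_2\\
&\qquad\le\left(\frac{18s_\mu\lambda^2}{\nu}
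+\frac4T\bigl(\|A\|_2+\|\MF F\gamma\|_2\bigr)^2\right)^{1/2}
+\frac1{\sqrt T}\|\PF\Ec\|_2.
\end{align*}
\end{Theorem}

Theorem 3.1 of BS is this inequality with $288$ in place of $18$ and with the further
term $\|\MF F\gamma\|_2/\sqrt T$ on the right-hand side. It is therefore an immediate
consequence.

\section{Conclusion}

The prediction bound of BS rests on two population eigenvalue conditions and on the
entrywise convergence of one Gram matrix. The accuracy of $\widehat F$ as an
estimator of $F$ matters only afterwards, when $\|\MF F\gamma\|_2$ is bounded to
obtain a rate of convergence. That is the subject of Corollary 1 of BS, which we do
not revisit.

\appendix
\section{Proofs}

Theorem \ref{th} is proved in Section \ref{sec.th} and Lemma \ref{lm.re} in Section
\ref{sec.re}. Section \ref{sec.aux} establishes the bound on $\eta$, using the
inequality recalled in Section \ref{sec.pre}.

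\subsection{Proof of Theorem \ref{th}}\label{sec.th}

By Lemma \ref{lm.gram} and Assumption \ref{as.rate}, the inequalities $\eta\le c_0$
and $64k\rho\le\nu$ hold with probability going to $1$. Suppose that they hold. Put
$\Delta=\widehat\delta-\delta$, $r=\MF(F\gamma+A)$ and
$\widehat m=W\widehat\delta+\widehat F\widehat\gamma$.

Minimizing \eqref{est} over $c$ gives
$\widehat F\widehat\gamma=\PF(Y-W\widehat\delta)$, so that
\begin{equation}\label{dec}
\widehat m-m=(\Wt\Delta-r)+\PF\Ec.
\end{equation}
It also shows that $\widehat\delta$ minimizes
$\frac1T\|\MF Y-\Wt d\|_2^2+2\lambda\Omega(d)$. The derivative of this criterion at
$\widehat\delta$ in the direction $-\Delta$ is nonnegative. Since $\Omega$ is convex
and $\MF Y=\Wt\delta+r+\MF\Ec$, we get
\begin{equation}\label{foc}
\frac2T(\Wt\Delta-r)^\top\Wt\Delta
\le\frac2T\Ec^\top\Wt\Delta+2\lambda\{\Omega(\delta)-\Omega(\widehat\delta)\}.
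\end{equation}
Write $\Omega=\Omega_0+\Omega_1$, where
$\Omega_0(d)=\mu\|d_{\mathcal S_0}\|_1+(1-\mu)\sum_{G\in\mathcal G_0}\|d_G\|_2$. As
$\Omega_1$ involves only coordinates at which $\delta$ vanishes,
$\Omega(\delta)-\Omega(\widehat\delta)\le\Omega_0(\Delta)-\Omega_1(\Delta)$. The
condition on $\lambda$ gives $\frac2T\Ec^\top\Wt\Delta\le\lambda\Omega(\Delta)$. By
the identity $2(e-r)^\top e=\|e-r\|_2^2+\|e\|_2^2-\|r\|_2^2$, inequality \eqref{foc}
therefore implies
\begin{equation}\label{basic}
\frac1T\|\Wt\Delta-r\|_2^2-\frac1T\|r\|_2^2
\le\lambda\{3\Omega_0(\Delta)-\Omega_1(\Delta)\}-\frac1T\|\Wt\Delta\|_2^2.
\end{equation}

We claim that the right-hand side is at most $9s_\mu\lambda^2/\nu$. This is clear if
$\Omega_1(\Delta)\ge3\Omega_0(\Delta)$. Otherwise,
$\Omega(\Delta)\le4\Omega_0(\Delta)$. By the Cauchy--Schwarz inequality,
$\Omega_0(\Delta)\le\sqrt{s_\mu}\|\Delta\|_2$ and
$\|\Delta\|_1\le\sqrt{G^*}\,\Omega(\Delta)$, so
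$\|\Delta\|_1^2\le16k\|\Delta\|_2^2$. By Lemma \ref{lm.re}, the right-hand side of
\eqref{basic} is then at most
$$3\lambda\sqrt{s_\mu}\|\Delta\|_2-\frac\nu4\|\Delta\|_2^2
\le\frac{9s_\mu\lambda^2}{\nu},$$
which proves the claim.

Finally, let $z=(\|A\|_2+\|\MF F\gamma\|_2)/\sqrt T$, which bounds both
$\|A\|_2/\sqrt T$ and $\|r\|_2/\sqrt T$. Since
$\widehat m-W\delta-F\gamma=A+\widehat m-m$, \eqref{dec} and the claim give
$$\frac1{\sqrt T}\|\widehat m-W\delta-F\gamma\|_2
\le z+\left(\frac{9s_\mu\lambda^2}{\nu}+z^2\right)^{1/2}
+\frac1{\sqrt T}\|\PF\Ec\|_2.$$
Apply $x+y\le(2x^2+2y^2)^{1/2}$ to the first two terms. \proofend

\subsection{Proof of Lemma \ref{lm.re}}\label{sec.re}

By the definition of $\eta$,
\begin{equation}\label{transfer}
\left|\frac1T\|Wd\|_2^2-d^\top\Gamma d\right|\le\eta\|d\|_1^2
\qquad\text{for all }d\in\R^p.
\end{equation}
Since $\|\Gamma\|_\infty\le C_1^2$, this gives
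$\|Wv\|_2^2\le T(C_1^2+c_0)\|v\|_1^2$. The matrix $X^\top X/T-\E[x_tx_t^\top]$ has
operator norm at most $p_x\eta\le c_0p_x$, so Assumption \ref{as.eig} and Weyl's
inequality give $\sigma_R(X)^2\ge c_0Tp_x$.

The vector $\PF Wv$ lies in the span of the $R$ leading left singular vectors of $X$.
Hence it equals $Xg$ for some $g\in\R^{p_x}$ with
$$\|g\|_2\le\frac{\|Wv\|_2}{\sigma_R(X)}\le\frac{K\|v\|_1}{\sqrt{p_x}},
\qquad\text{and therefore}\qquad\|g\|_1\le K\|v\|_1.$$
The columns of $X$ are columns of $W$. After padding $g$ with zeros, we thus have
$\Wt v=W(v-g)$, and \eqref{transfer} yields
$$\frac1T\|\Wt v\|_2^2\ge\nu\|v-g\|_2^2-\eta\|v-g\|_1^2
\ge\frac\nu2\|v\|_2^2-\nu\|g\|_2^2-\eta(1+K)^2\|v\|_1^2.$$
Inserting the bound on $\|g\|_2$ completes the proof. \proofend

\subsection{Auxiliary lemma}\label{sec.aux}

\begin{Lemma}\label{lm.gram}
Under Assumptions \ref{as.mom}, \ref{as.mix} and \ref{as.rate}, $k\eta=o_P(1)$.
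\end{Lemma}

BS obtain this statement in one line, by applying the Fuk--Nagaev inequality of
\citet{BGS} to the products $w_{t,i}w_{t,j}$. That route needs the mixing rate for the
products. The rate is assumed only for the coordinates, and multiplication is not
Lipschitz, so we give a direct proof.

\bigskip
\noindent\textbf{Proof.} Let $Q=kp^2$. Since $1/(\kappa-1)=1/a+1/(q-1)$, Assumption
\ref{as.rate} implies
\begin{equation}\label{rates}
kQ^{\frac1a+\frac1{q-1}}=o(T),\qquad k^2\log p=o(T),\qquad k^2=o(p).
\end{equation}
In particular, $p\to\infty$. Define a clipping level $L\to\infty$ and a block length
$n$ by
\begin{equation}\label{choice}
L^3\log p=Q^{\frac1{q-1}},\qquad n=\lceil Q^{1/a}L\rceil,
\qquad\text{so that}\qquad knL^2\log p=o(T).
\end{equation}

\noindent\textit{Step 1: clipping.} Clipping a vector $y$ at level $\ell$ replaces each
$y_j$ by $(-\ell)\vee(y_j\wedge\ell)$. Let $\ell\le\ell'\le\infty$ and $d\le4$. When
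the level goes from $\ell'$ to $\ell$, a product of $d$ clipped coordinates keeps its
sign and does not grow in absolute value. It therefore changes by at most
\begin{equation}\label{clip}
\|y\|_\infty^d\,\mathbf 1\{\|y\|_\infty>\ell\}\le\ell^{d-2q}\sum_j|y_j|^{2q}.
\end{equation}
Define $\eta_L$ as $\eta$, with $w_t$ clipped at level $L$ in both the sample and the
population matrix. By \eqref{clip} with $d=2$,
$$k\E[|\eta-\eta_L|]\le CkpL^{2-2q}=C(k/p)^{1/3}(\log p)^{(2q-2)/3}=o(1).$$
It remains to show that $k\eta_L=o_P(1)$. Fix $i,j\in[p]$; all bounds below are uniform
in this pair. Let $\zeta_t^\ell$ be the product of $w_{t,i}$ and $w_{t,j}$, each clipped
at level $\ell$. It is bounded by $\ell^2$ and is an $\ell$-Lipschitz function of
$(w_{t,i},w_{t,j})$.

\bigskip
\noindent\textit{Step 2: variance.} For $h\ge1$ and $\ell\le L$, \eqref{tau} gives
$|\mathrm{Cov}(\zeta_0^\ell,\zeta_h^\ell)|\le\ell^3\tau_h$. This covariance differs from
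$\mathrm{Cov}(\zeta_0^L,\zeta_h^L)$ by at most $C\ell^{4-2q}\mathbf 1\{\ell<L\}$, by
\eqref{clip} with $d=4$ applied to the pairs at dates $0$ and $h$ and to independent
copies of these two pairs. Taking $\ell=L\wedge h^{a/(2q-1)}$, we obtain
$$|\mathrm{Cov}(\zeta_0^L,\zeta_h^L)|\le Ch^{-b},\qquad
b=a\,\frac{2q-4}{2q-1}>\frac{2q-2}{2q-1}>\frac23.$$
Also $\mathrm{Var}(\zeta_0^L)\le C$. Hence
$\mathrm{Var}(\sum_{t\in I}\zeta_t^L)\le|I|V$ for all $I\subset[T]$, where
$V=C\sum_{h=1}^Th^{-b}$. Moreover,
\begin{equation}\label{var}
k^2V\log p=o(T).
\end{equation}
Indeed, if $b>1$, then $V=O(1)$ and \eqref{rates} applies. If $b\le1$, then
$\frac1a+\frac1{q-1}\ge\frac{2q-4}{2q-1}+\frac2{2q-1}>\frac23$, so \eqref{rates} gives
$k^3p^{2/3}\le kQ^{2/3}=o(T)$ for large $T$. Thus $k^2\log p=o(T^{2/3})$, while
$V=O(T^{1/3})$.

\bigskip
\noindent\textit{Step 3: blocking.} Cut $[T]$ into consecutive blocks of length $n$, the
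last one possibly shorter. Let $I_1,\dots,I_N$ be either the odd or the even blocks, in
order. Put $Z_l=\sum_{t\in I_l}(\zeta_t^L-\E[\zeta_t^L])$ and $S_l=Z_1+\dots+Z_l$, with
$S_0=0$. Let $Z_1^*,\dots,Z_N^*$ be independent of each other and of the data, with
$Z_l^*$ distributed as $Z_l$, and let $S^*$ be their sum.

Fix $\epsilon>0$ and set $x=\epsilon T/k$. The function
$\psi(y)=((|y|-x)\vee0)\wedge x$ is $1$-Lipschitz, and so is
$\psi_l(y)=\E[\psi(y+Z_{l+1}^*+\dots+Z_N^*)]$. Replacing the blocks one at a time gives
$$\E[\psi(S_N)]-\E[\psi(S^*)]
=\sum_{l=1}^N\E\bigl[\psi_l(S_{l-1}+Z_l)-\psi_l(S_{l-1}+Z_l^*)\bigr].$$
For fixed $y$, $\psi_l(y+Z_l)$ is an $L$-Lipschitz function of
$(w_{t,i},w_{t,j})_{t\in I_l}$. The sum $S_{l-1}$ depends only on dates at least $n$
periods before $I_l$. Conditioning on that past, \eqref{tau} bounds the $l$-th term by
$L|I_l|\tau_n$. Since $x\mathbf 1\{|y|\ge2x\}\le\psi(y)\le x\mathbf 1\{|y|>x\}$, we get
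\begin{align*}
\P(|S_N|\ge2x)&\le\P(|S^*|>x)+\frac{LT\tau_n}{x}\\
&\le2\exp\left(-\frac{\epsilon^2T}{2k^2V+\frac43\epsilon knL^2}\right)
+\frac{C_2L^{1-a}}{\epsilon p^2}.
\end{align*}
The second line uses Lemma \ref{lm.bern} with $|Z_l^*|\le2nL^2$, and
$n^a\ge kp^2L^a$. The first term is $o(p^{-2})$ by \eqref{choice} and \eqref{var}. So is
the second, because $a>1$. A union bound over the $p^2$ pairs and the two families of
blocks gives $\P(k\eta_L\ge4\epsilon)\to0$. \proofend

\subsection{Pre-existing result}\label{sec.pre}

We use Bernstein's inequality in the following form; see \citet[Chapter 2]{BLM}.

\begin{Lemma}\label{lm.bern}
Let $Z_1,\dots,Z_N$ be independent and centered, with $|Z_l|\le M$ and
$\sum_l\mathrm{Var}(Z_l)\le v$. Then, for all $x>0$,
$$\P\left(\Bigl|\sum_{l=1}^NZ_l\Bigr|>x\right)
\le2\exp\left(-\frac{x^2}{2v+\frac23Mx}\right).$$
\end{Lemma}

\end{document}
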